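# Tracking a Driftless Random Walk: A Universal Power Law for the Reaction Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-mean random walk first crosses a barrier at time $S$. An observer who sees only noisy versions of its steps must choose a stopping time $T$ with false-alarm probability $\mathbb P(T<S)\le\alpha$. We show that the least reaction delay $\mathbb E(T-S)^+$ is $\alpha^{-\theta+o(1)}$ as $\alpha\to0$. For every step distribution of finite variance and every memoryless channel, $\theta$ depends only on the normalized root-mean-square error $\varepsilon>0$ in estimating one step. It increases continuously and strictly from $1$ to $2$ with $\varepsilon$, and we find its first-order behavior at both ends.

The optimal exponent is attained by a simple rule based on the posterior probability that the barrier has not been crossed. In contrast, if the steps have moments of all orders, no rule that disregards the order of the observations has an exponent below $2$, the exponent obtained with no observations at all. This applies to every rule that compares the estimated position with a threshold.

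**Keywords:** quickest detection, tracking stopping times, first passage, persistence exponent, hypercontractivity.

## I. Problem Statement

The tracking stopping time (TST) problem of Niesen and Tchamkerten [1] involves two observers. Alice sees $X_1,X_2,\dots$ and stops at a time $S$. Bob sees a correlated sequence $Y_1,Y_2,\dots$ and picks a possibly randomized stopping time (s.t.) $T$. His least reaction delay at false-alarm level $\alpha$ is
$$d(\alpha)\triangleq\inf\{\mathbb E(T-S)^+:\ \mathbb P(T<S)\le\alpha\}.$$

In [1], $S$ is bounded, so $d(0)$ is finite. We consider the most basic s.t. of infinite mean. Let the pairs $(X_i,Y_i)$ be i.i.d., with $X_i$ real, $\mathbb EX_i=0$ and $\mathbb EX_i^2=1$. The alphabet of $Y_i$ is arbitrary. For a fixed $\ell\ge0$, put
$$D_n\triangleq\ell+X_1+\dots+X_n,\qquad S\triangleq\inf\{n\ge1:D_n<0\}.\tag{1}$$
Since $\mathbb P(S>n)$ is of order $n^{-1/2}$, Bob incurs a delay of order $\alpha^{-2}$ if he ignores his observations. *How much do the observations help, and what must he remember about them?*

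The answer involves the joint law of $(X_1,Y_1)$ only through the numbers $\varepsilon,\rho\in[0,1]$ given by
$$\varepsilon^2\triangleq\mathbb E\big(X_1-\mathbb E(X_1|Y_1)\big)^2,\qquad \rho^2\triangleq1-\varepsilon^2 .$$

**Example 1. Dead reckoning.** An object moves by equiprobable steps $\pm1$, and a sensor reports each step. If a report is flipped with probability $p$, then $\varepsilon^2=4p(1-p)$. If it is erased with probability $p$, then $\varepsilon^2=p$. This is the monitoring problem of [1], with displacements measured instead of positions. ∎

**Example 2. Gaussian steps.** Burnashev and Tchamkerten [2], [3] studied Gaussian steps in Gaussian noise. For positive drift and a distant barrier, they showed that stopping when the estimated position crosses the barrier asymptotically minimizes $\mathbb E|T-S|$. For zero drift, they showed that $\mathbb E|T-S|^p=\infty$ for every $T$ and every $p\ge1/2$. To our knowledge, this negative statement is the closest earlier result. It leaves open the behavior of $d(\alpha)$, which is finite for each $\alpha>0$. ∎

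**Example 3. Brownian motion.** Let $W$ and $B$ be independent standard Brownian motions, and let $V\triangleq\rho W+\varepsilon B$. Here $W$ is the part of $V$ that Bob sees. For $k>0$, define
$$f_k(t)\triangleq\mathbb E\big[\mathbb P(V>-1\text{ on }[0,t]\mid W)^k\big],\qquad \xi_\varepsilon(k)\triangleq\lim_{t\to\infty}\frac{-\log f_k(t)}{\log t}.\tag{2}$$
The limit exists by Lemma 5 below.

For integer $k$, this is the survival exponent of a lamb pursued by $k$ lions [4]. Mallein and Miłoś [5] proved that the conditional probability in (2) has an almost sure decay exponent, which is shared by random walks under exponential moment conditions. The delay, however, is governed by atypical observations, and requires moments of fractional order. Such moments are familiar from Brownian intersection exponents [6], and a related moment for two simple random walks appears in [7]. ∎

Let $Z_n\triangleq\mathbb P(S>n\mid Y^n)$, where $Y^n=(Y_1,\dots,Y_n)$, and let
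$$T_\lambda\triangleq\min\{n\ge1:\lambda Z_n\le n\}.$$
Like the break-even rule for renting or buying, $T_\lambda$ stops once the time spent reaches the expected false-alarm penalty.

**Theorem 1.** *Let $\varepsilon\in(0,1]$. The equation $k+\xi_\varepsilon(k)=1$ has a unique root $k(\varepsilon)$, and*
$$d(\alpha)=\alpha^{-\theta(\varepsilon)+o(1)}\quad\text{as }\alpha\to0,\qquad \theta(\varepsilon)\triangleq\frac{k(\varepsilon)}{1-k(\varepsilon)}.$$
*The exponent is attained by $T_\lambda$ for a suitable $\lambda=\lambda(\alpha)$. It cannot be improved by letting $T$ depend on the entire observation sequence.*

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Theorem 2.** *The function $\theta$ is a continuous, strictly increasing map of $(0,1]$ onto $(1,2]$. Moreover,*
$$\theta(\varepsilon)=1+\varepsilon\sqrt{\frac8\pi}\int_{\mathbb R}\Big(\sqrt{\Phi(x)}-\Phi(x)\Big)dx+o(\varepsilon)\quad\text{as }\varepsilon\to0,$$
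$$\theta(\varepsilon)=2-\frac{4\rho^2}{3\pi}+O(\rho^4)\quad\text{as }\varepsilon\to1 .$$

The coefficient of $\varepsilon$ is about $1.124$. Without noise the delay is zero, but the slightest noise makes it grow faster than $1/\alpha$. In standard Bayesian change-point models, by comparison, the delay is of order $\log(1/\alpha)$ and the noise affects only the constant [8].

Call $T$ *order-blind* if $T=\inf\{n:Y^n\in\mathcal C_n\}$, where each set $\mathcal C_n$ is invariant under permutations of the coordinates. The sets may be chosen at random, independently of the process. This class contains every rule that decides from $n$ and the posterior law of the current position $D_n$. It also covers the permutation invariant s.t.'s of [1], for which $\mathbb P(T\le n|Y^n)$ is symmetric: such a s.t. can be realized by comparing this probability with one uniform random variable.

**Theorem 3.** *Suppose that $\varepsilon>0$ and that $X_1$ has moments of all orders. The least delay among order-blind s.t.'s with $\mathbb P(T<S)\le\alpha$ is $\alpha^{-2+o(1)}$.*

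Thus the type of rule that is asymptotically optimal under positive drift gains nothing in the exponent here, even with an arbitrary time-varying threshold.

Section II relates the delay to fractional moments of $Z_n$ for a general s.t. Section III shows that the decay exponent of these moments is universal for random walks. Section IV studies its dependence on the noise and completes the proofs of Theorems 1 and 2. Section V proves Theorem 3.

## II. Reaction Delay and Fractional Moments

In this section the i.i.d. pairs $(X_i,Y_i)$ take values in any space, and $S$ is any finite s.t. of the $X_i$'s. Write $\mathbf Y$ for the whole observation sequence. Future observations are independent of $(X^n,Y^n)$, so $Z_n=\mathbb P(S>n|\mathbf Y)$. In particular, $Z_n$ is nonincreasing.

**Theorem 4.** *Suppose that $\mathbb EZ_n^k=n^{-\xi(k)+o(1)}$ for all $k$ in an open interval $I\subset(0,1)$, and that $k_*+\xi(k_*)=1$ for some $k_*\in I$. Suppose also that $\mathbb P(S>n)=O(n^{-\sigma})$ for some $\sigma>1-k_*$. Then*
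$$d(\alpha)=\alpha^{-k_*/(1-k_*)+o(1)}.$$
*The upper bound is attained by the rules $T_\lambda$. The lower bound holds for all randomized functions $T$ of $\mathbf Y$.*

*Proof.* The function $\xi$ is nonnegative and nondecreasing, and it is concave by Hölder's inequality.

For the upper bound, take $k\in I$ with $k>k_*$, so that $k+\xi(k)>1$. For $\lambda\ge1$,
$$\mathbb ET_\lambda\le1+\sum_{n\ge1}\mathbb P(\lambda Z_n>n)\le1+\lambda^k\sum_{n\ge1}n^{-k}\,\mathbb EZ_n^k\le C_k\lambda^k .$$
Also $\mathbb P(T_\lambda<S)=\mathbb EZ_{T_\lambda}\le\mathbb ET_\lambda/\lambda\le C_k\lambda^{k-1}$. The choice $\lambda=(C_k/\alpha)^{1/(1-k)}$ gives $d(\alpha)=O(\alpha^{-k/(1-k)})$. Now let $k\downarrow k_*$.

For the lower bound, take $k<k_*$ such that $\xi(k)>0$ and $\xi$ is differentiable at $k$. Such points accumulate at $k_*$. Put $a=\xi'(k)\ge0$ and $b=\xi(k)-ka\le1-k_*$, and fix $\eta>0$ with $b+\eta<\min\{\sigma,1\}$.

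We first locate the values of $Z_n$ that carry the $k$th moment, as in the Gärtner–Ellis theorem. For small $h>0$,
$$\mathbb E[Z_n^k;Z_n>n^{-a+\eta}]\le n^{(a-\eta)h}\,\mathbb EZ_n^{k+h},$$
$$\mathbb E[Z_n^k;Z_n<n^{-a-\eta}]\le n^{-(a+\eta)h}\,\mathbb EZ_n^{k-h}.$$
Both right-hand sides have exponent $-\xi(k)-\eta h+o(h)$. Hence the event $E_n=\{n^{-a-\eta}\le Z_n\le n^{-a+\eta}\}$ carries a fraction $1-o(1)$ of $\mathbb EZ_n^k$. For large $n$ this gives
$$\mathbb P(E_n)\ge n^{-b-k\eta+o(1)}\ge n^{-b-\eta}.$$

Let $\mathbb P(T<S)\le\alpha$, and let $n$ be the largest even integer with $n^{-a-b-2\eta}>2\alpha$. Then
$$\alpha\ge\mathbb P(T\le n<S)=\mathbb E[Z_n;T\le n]\ge n^{-a-\eta}\,\mathbb P(E_n,T\le n),$$
so $\mathbb P(T>n)\ge n^{-b-\eta}/2$. For small $\alpha$ we conclude that
$$\mathbb E(T-S)^+\ge\frac n2\big(\mathbb P(T>n)-\mathbb P(S>n/2)\big)\ge\frac{n^{1-b-\eta}}8.\tag{3}$$
Letting $\eta\downarrow0$ and using $\xi(k)\le1-k$,
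$$\liminf_{\alpha\to0}\frac{\log d(\alpha)}{\log(1/\alpha)}\ge\frac{1-b}{a+b}=\frac{1-\xi(k)+ka}{\xi(k)+(1-k)a}\ge\frac k{1-k}.$$
Finally, let $k\uparrow k_*$. ∎

When $\xi$ is known explicitly, so is the delay exponent.

**Example 4. Two planar paths.** Two independent planar Brownian motions start at distinct points. Let $X_i$ consist of both increment paths over $[i-1,i]$, and let $Y_i$ be the first of them. Let $S$ be the first integer time by which the two traces have intersected. Lawler, Schramm and Werner [6, Corollary 1.2] proved that, in our notation,
$$\xi(k)=\frac{1+4k+\sqrt{24k+1}}{16},\qquad k>0.$$
We have $\xi(14/25)=11/25$, so $k_*=14/25$. Since $\xi(1)=5/8>11/25$, Theorem 4 gives
$$d(\alpha)=\alpha^{-14/11+o(1)}.$$
Without observations the exponent is $8/5$. ∎

## III. Universality of the Moment Exponent

We return to (1). For a Borel set $A$ of continuous paths, write
$$\langle A\rangle_k\triangleq\mathbb E\big[\mathbb P(V\in A|W)^k\big].$$

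As in [5], we use the FKG inequality for Brownian motion [9]: bounded functionals that are nondecreasing for the pointwise order are positively correlated. Applying it first to $B$ and then to $W$ shows that, for increasing sets $A$ and $A'$,
$$\mathbb P(V\in A\cap A'|W)\ge\mathbb P(V\in A|W)\,\mathbb P(V\in A'|W),\qquad\langle A\cap A'\rangle_k\ge\langle A\rangle_k\langle A'\rangle_k.\tag{4}$$
Let $A_L\triangleq\{v:v>0\text{ on }[1,e^L]\}$.

**Lemma 5.** *The limit in (2) exists, and*
$$\xi_\varepsilon(k)=\lim_{L\to\infty}\frac{-\log\langle A_L\rangle_k}L=\inf_{L>0}\frac{-\log\langle A_L\rangle_k}L .$$
*It is concave, continuous and nondecreasing in $k>0$, and $\xi_\varepsilon(1)=1/2$.*

*Proof.* By (4) and Brownian scaling, $-\log\langle A_L\rangle_k$ is subadditive in $L$. It is also finite and nondecreasing, so the displayed limit exists and equals the infimum. By (4), $f_k(e^L)\ge f_k(1)\langle A_L\rangle_k$. By independence of increments, $\langle A_L\rangle_k\ge\langle\{v_1>1\}\rangle_k\,f_k(e^L)$. The two quantities therefore have the same exponent. The remaining assertions follow from Hölder's inequality and the reflection principle. ∎

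**Theorem 6.** *For every $k\in[1/2,1]$, we have $\mathbb EZ_n^k=n^{-\xi_\varepsilon(k)+o(1)}$.*

The proof cuts time into geometrically growing blocks and applies the next lemma to each of them. The *path* of a block of $N$ consecutive steps is the linear interpolation of its partial sums, with time divided by $N$ and space by $\sqrt N$.

**Lemma 7.** *Let $V^{(N)}$ be the path of a block of length $N$, and let $A\subset C[0,1]$ have a boundary of Wiener measure zero. Then $\mathbb P(V^{(N)}\in A|\mathbf Y)$ converges in law to $\mathbb P(V\in A|W)$ as $N\to\infty$.*

*Proof.* Take $r$ copies of the steps that are conditionally independent given $\mathbf Y$. Together they form an $r$-dimensional walk whose steps have unit variances and pairwise covariances $\mathbb E[\mathbb E(X_1|Y_1)^2]=\rho^2$. By Donsker's theorem, its path converges to $(\rho W+\varepsilon B^{(i)})_{i\le r}$, with independent Brownian motions $B^{(i)}$. Hence the $r$th moment of $\mathbb P(V^{(N)}\in A|\mathbf Y)$ tends to $\langle A\rangle_r$. For variables in $[0,1]$, convergence of all moments implies convergence in law. ∎

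*Proof of Theorem 6.* Write $\xi=\xi_\varepsilon(k)$. Fix an integer $R\ge2$, put $n_j=R^j$, and let $V_j$ be the path of the block $(n_j,n_{j+1}]$. Distinct blocks are conditionally independent given $\mathbf Y$, and their conditional laws are independent. Hence the functional $F\mapsto\mathbb E[\mathbb E(F|\mathbf Y)^k]$ factorizes over nonnegative functions of distinct blocks.

*Lower bound.* Let $A=\{v:v>-R^{-1/2}\text{ on }[0,1],\ v_1>2\}$. By (4) and scaling, $\langle A\rangle_k\ge cf_k(R)$, with $c>0$ independent of $R$. If $D_{n_j}\ge\sqrt{n_j}$ and $V_j\in A$, then the walk stays positive during block $j$ and $D_{n_{j+1}}\ge\sqrt{n_{j+1}}$.

For large $j_0$, the event $\{S>n_{j_0},\,D_{n_{j_0}}\ge\sqrt{n_{j_0}}\}$ has positive probability. Lemma 7 then gives, for some $c'>0$ and all $m\ge j_0$,
$$\mathbb EZ_{n_m}^k\ge c'\big(cf_k(R)/2\big)^{m-j_0}.$$
Since $Z_n$ is monotone,
$$\liminf_{n\to\infty}\frac{\log\mathbb EZ_n^k}{\log n}\ge\frac{\log(cf_k(R)/2)}{\log R}.$$
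The right-hand side tends to $-\xi$ as $R\to\infty$.

*Upper bound.* We control blocks that start far from the barrier with a weight. Fix $p>4$ and put
$$K=R^{2/p},\qquad h(u)=u^2\min\{|u|,K\}^{p-2}.$$
Then
$$h(K)=R^2,\qquad h(u/\sqrt R)\le h(u)/R,\qquad h(u+v)\le2^p\big(h(u)+h(v)\big).$$
Let $u_j=D_{n_j}/\sqrt{n_j}$. We have $u_{j+1}=u_j/\sqrt R+\Gamma_j$, where $\Gamma_j$ depends only on block $j$. The $\Gamma_j$ converge to $N(0,1-1/R)$ in law and in second moment, so their squares are uniformly integrable. Thus, for large $j$, $\mathbb Eh(\Gamma_j)$ is bounded by a constant depending only on $p$.

Let $F_j=\{\min V_j\ge-K/\sqrt{R-1}\}$. If $S>n_{j+1}$, then either $F_j$ occurs or $u_j>K$. In both cases $1\le\mathbf 1_{F_j}+h(u_j)/R^2$. It follows that
$$\mathbf 1_{\{S>n_{j+1}\}}\Big(1+\frac{h(u_{j+1})}R\Big)\le\mathbf 1_{\{S>n_j\}}\Big(1+\frac{h(u_j)}R\Big)H_j,\tag{5}$$
where
$$H_j\triangleq\mathbf 1_{F_j}+\frac{1+2^p+2^ph(\Gamma_j)}R$$
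depends only on block $j$. Subadditivity of $x^k$, Jensen's inequality and Lemma 7 give
$$\limsup_{j\to\infty}\mathbb E\big[\mathbb E(H_j|\mathbf Y)^k\big]\le\Lambda_R\triangleq f_k\Big(\frac{R-1}{K^2}\Big)+C_pR^{-k}.$$
Iterating (5) and factorizing over the blocks, we obtain
$$\limsup_{n\to\infty}\frac{\log\mathbb EZ_n^k}{\log n}\le\frac{\log\Lambda_R}{\log R}.$$
Because $k\ge1/2\ge\xi$, the right-hand side tends to $-(1-4/p)\xi$ as $R\to\infty$. Now let $p\to\infty$. ∎

## IV. Dependence on the Noise

The next two theorems are proved in the appendices.

**Theorem 8.** *For $k\in(0,1)$, the map $\varepsilon\mapsto\xi_\varepsilon(k)$ is strictly decreasing on $(0,1]$. On this interval,*
$$\frac{k(1-k)\arcsin\rho^2}{\pi+2\arcsin\rho^2}\ \le\ \xi_\varepsilon(k)-\frac k2\ \le\ \frac{k(1-k)\rho^2}{\pi\big(1-(1-k)\rho^2\big)}+\Big(\frac12-\frac1\pi\Big)(1-k)\rho^4.\tag{6}$$

**Theorem 9.** *For $k\in(0,1)$, the map $\varepsilon\mapsto\xi_\varepsilon(k)$ is continuous on $(0,1]$. As $\varepsilon\to0$,*
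$$\xi_\varepsilon(k)=\frac12-\frac{c(k)}{\sqrt{2\pi}}\,\varepsilon+o(\varepsilon),\qquad c(k)\triangleq\int_{\mathbb R}\big(\Phi(x)^k-\Phi(x)\big)dx .$$

*Proof of Theorem 1.* The function $k+\xi_\varepsilon(k)$ is continuous and strictly increasing. For $k<1$, (6) gives
$$\frac k2\le\xi_\varepsilon(k)\le\frac k2+\frac{(1-k)\rho^2}2<\frac12 .$$
So there is a unique root, and it lies in $(1/2,2/3]$. By Theorem 6, Theorem 4 applies with $I=(1/2,1)$ and any $\sigma\in(1-k(\varepsilon),1/2)$. ∎

*Proof of Theorem 2.* By Theorems 8 and 9, $k(\varepsilon)$ is strictly increasing and continuous.

Both bounds in (6) equal $k(1-k)\rho^2/\pi+O(\rho^4)$, uniformly for $k\in[1/2,2/3]$. Therefore $k(\varepsilon)=2/3-4\rho^2/(27\pi)+O(\rho^4)$, which gives the second expansion.

For the first, note that $0<k(\varepsilon)-1/2\le1/2-\xi_\varepsilon(1/2)$, which tends to zero with $\varepsilon$. For each fixed $k\in(1/2,1)$ and all small $\varepsilon$, we therefore have
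$$\tfrac12-\xi_\varepsilon(k)\le k(\varepsilon)-\tfrac12\le\tfrac12-\xi_\varepsilon(\tfrac12).$$
Since $c$ is continuous, Theorem 9 yields $k(\varepsilon)=1/2+c(1/2)\varepsilon/\sqrt{2\pi}+o(\varepsilon)$. The derivative of $k/(1-k)$ at $1/2$ is $4$, and the expansion follows. ∎

**Example 5. Dead reckoning, continued.** If reports are flipped with probability $p$, then $\theta\approx1+2.25\sqrt p$ for small $p$. For $p=1/4$, (6) gives $1.86<\theta<1.91$. A sensor that erases three quarters of its reports has exactly the same exponent.

The rule $T_\lambda$ is cheap to run. Bob stores the numbers $\mathbb P(S>n,D_n=x|Y^n)$ and updates them in $O(n)$ operations at time $n$. Their sum is $Z_n$. ∎

## V. Order-Blind Stopping Times

An order-blind rule cannot distinguish a walk that crossed the barrier and came back from a rearrangement that never crossed it. We quantify this with a form of the cycle lemma of Dvoretzky and Motzkin [10].

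**Lemma 10.** *Let $x_1,\dots,x_n\le M$ have sum $s>0$. At least $s/M$ of the $n$ cyclic shifts of this sequence have all their partial sums positive.*

*Proof.* Extend the sequence periodically. Let $s_i$ be its partial sums and put $m_i=\min_{j\ge i}s_j$. Then $m_i$ is nondecreasing and $m_n-m_0=s$. If $m_{i+1}>m_i$, then $s_j>s_i$ for all $j>i$, so the shift by $i$ has the required property. In that case $m_{i+1}-m_i\le s_{i+1}-s_i\le M$. There must therefore be at least $s/M$ such indices in $\{0,\dots,n-1\}$. ∎

*Proof of Theorem 3.* A constant $T$ is order-blind and attains exponent $2$.

For the converse, fix $\eta\in(0,1/4)$ and let $N$ be the largest power of two with $\alpha\le N^{-1/2-3\eta}$. Define
$$F_n\triangleq\{D_n\ge\ell+\sqrt n,\ \text{and }D_i\ge0\text{ for }n<i\le2n\}.$$
We first construct a set of observations given which every $F_n$, with $n$ dyadic and not too small, is plausible.

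Define $\beta>0$ by $1-2\beta=2^{-\eta}$, and let
$$A=\big\{v:v>-1\text{ on }[0,1],\ v_1>\sqrt2\,(1+4/\sqrt\beta)\big\}.$$
Let $V_j$ be the path of the block $(2^j,2^{j+1}]$. Call this block *good* if
$$\mathbb E(V_j(1)^2|\mathbf Y)\le1/\beta\quad\text{and}\quad\mathbb P(V_j\in A|\mathbf Y)\ge\delta .$$
Since $\varepsilon>0$, we have $\mathbb P(V\in A|W)>0$ almost surely. By Markov's inequality and Lemma 7, there are $\delta>0$ and $j_0$ such that each block $j\ge j_0$ is good with probability at least $1-2\beta$.

Put $n_0=2^{j_0}$. Enlarging $j_0$ if necessary, the event $F=\{S>n_0,\,D_{n_0}\ge\ell+\sqrt{n_0}\}$ has positive probability. Let $\mathcal G$ be the event that $\mathbb P(F|\mathbf Y)\ge\mathbb P(F)$ and that all blocks between $n_0$ and $N$ are good. By independence, $\mathbb P(\mathcal G)\ge c_0N^{-\eta}$, with $c_0>0$ independent of $\alpha$.

On $\mathcal G$, for every power of two $n=2^j\in[n_0,N/2]$,
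$$\mathbb P(F_n|\mathbf Y)\ge c_1\triangleq\tfrac34\,\delta^2\,\mathbb P(F).\tag{7}$$
For $n=n_0$, this holds because $F$ and $V_{j_0}\in A$ imply $F_n$. For $n>n_0$, Minkowski's inequality bounds the conditional $L^2$ norm of $D_{n/2}-D_{n_0}$ by $2\sqrt{n/\beta}$. Hence $D_{n/2}-D_{n_0}\ge-4\sqrt{n/\beta}$ with conditional probability at least $3/4$. This event and the events $F$, $\{V_{j-1}\in A\}$, $\{V_j\in A\}$ are conditionally independent, and together they imply $F_n$.

Now let $T$ be order-blind with $\mathbb P(T<S)\le\alpha$. Put $M=N^\eta$ and
$$E_n\triangleq\{Y^i\in\mathcal C_i\text{ for some }n<i\le2n\}.$$
The event $E_n\cap F_n\cap\{\max_{i\le n}X_i\le M\}$ is invariant under permutations of the first $n$ pairs. If it occurs and $S>n$, then $T\le2n<S$. Averaging over cyclic shifts and applying Lemma 10,
$$\alpha\ge\frac{\mathbb P(E_n\cap F_n)-N\,\mathbb P(X_1>M)}{M\sqrt n}.$$
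By (7) and the moment assumption,
$$c_1\,\mathbb P(\mathcal G,\,n<T\le2n)\le\mathbb P(E_n\cap F_n)=O(N^{-2\eta}),$$
uniformly in $n$. Also $\mathbb P(F)\,\mathbb P(\mathcal G,T\le n_0)\le\alpha$.

Summing over the dyadic $n$ gives $\mathbb P(\mathcal G,T\le N)=O(N^{-2\eta}\log N)$. Hence $\mathbb P(T>N)\ge c_0N^{-\eta}/2$ for small $\alpha$. The first inequality in (3) then yields $\mathbb E(T-S)^+\ge c_0N^{1-\eta}/8$. The delay exponent is thus at least $(1-\eta)/(1/2+3\eta)$, which tends to $2$ as $\eta\to0$. ∎

## VI. Remarks

Theorem 1 also holds in the bounded setting of [1], with $S$ replaced by $\min\{S,\kappa\}$, provided that $\kappa\ge\alpha^{-4}$. The rule $T_\lambda$ can be truncated at $\kappa$. The converse uses only times $n=o(\alpha^{-4})$, because $a+b\ge\xi_\varepsilon(k)>1/4$ there.

We have not found a closed form for $\theta(\varepsilon)$, and we have not determined the factor $\alpha^{o(1)}$. We also do not know whether finite variance suffices in Theorem 3.

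## Appendix A. Proof of Theorem 8

Fix $t$ and a dyadic grid of $[0,t]$. Let $C$ be the set of normalized increment vectors for which the path exceeds $-1$ on the grid. This set is convex. Let $\gamma$ be the standard Gaussian measure in the corresponding dimension, and define
$$P_\rho F(w)\triangleq\int F\big(\rho w+\sqrt{1-\rho^2}\,b\big)\,\gamma(db).$$
As the grid is refined, $\int(P_\rho\mathbf 1_C)^k\,d\gamma\to f_k(t)$. We prove inequalities for $C$, refine the grid, and then let $t\to\infty$.

*Lower bound in (6).* Chen [11, Theorem 1] showed that $k\mapsto-k^{-1}\log\int e^{-kF}d\gamma$ is convex when $F$ is convex and Lipschitz. By monotone approximation, this holds on $k>0$ for every finite convex $F$. It applies to $F=-\log P_\rho\mathbf 1_C$, which is convex by Prékopa's theorem. Hence $g_\varepsilon(k)\triangleq\xi_\varepsilon(k)/k$ is convex on $(0,\infty)$.

Next, $f_2(t)$ is the probability that two Brownian motions with correlation $\rho^2$ both stay above $-1$. After a linear change of coordinates, this is the probability that planar Brownian motion stays in a wedge of angle $\omega=\pi/2+\arcsin\rho^2$. Its decay exponent is $\pi/(2\omega)$ [12]. So $g_\varepsilon(2)=\pi/(4\omega)$, while $g_\varepsilon(1)=1/2$. By convexity, for $0<k<p\le1$,
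$$\frac{g_\varepsilon(k)-g_\varepsilon(p)}{p-k}\ge g_\varepsilon(1)-g_\varepsilon(2)=\frac{\arcsin\rho^2}{\pi+2\arcsin\rho^2}.\tag{8}$$
The case $p=1$ is the required bound.

*Strict monotonicity.* Let $\varepsilon<\varepsilon'\le1$, so that $r=\rho'/\rho<1$, and put $p=1-r^2(1-k)\in(k,1]$. Borell's reverse hypercontractive inequality [13] states that $\|P_rF\|_k\ge\|F\|_p$ for $F\ge0$. Apply it to $F=P_\rho\mathbf 1_C$, for which $P_rF=P_{\rho'}\mathbf 1_C$. This gives $g_{\varepsilon'}(k)\le g_\varepsilon(p)$, and $g_\varepsilon(p)<g_\varepsilon(k)$ by (8).

*Upper bound in (6).* Write $\mathrm{KL}$ for relative entropy. Let $\mu=\gamma(\cdot|C)$ have mean $m$, and put $H=-\log\gamma(C)$. For $r\in[0,1]$, let $\nu_r$ be the law of $r(v-m)+\sqrt{1-r^2}\,b$, where $v\sim\mu$ and $b\sim\gamma$ are independent. Then $\mathrm{KL}(\nu_1\|\gamma)=H-|m|^2/2$.

Since $C$ is convex, $\mu$ satisfies the Poincaré inequality with constant $1$ [14]. By tensorization, so does every $\nu_r$. For a centered measure with this property, Fathi, Indrei and Ledoux [15, Theorem 1] showed that the entropy relative to $\gamma$ is at most one quarter of the relative Fisher information. By de Bruijn's identity, the latter equals $r\frac d{dr}\mathrm{KL}(\nu_r\|\gamma)$. Integrating,
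$$\mathrm{KL}(\nu_\rho\|\gamma)\le\rho^4\big(H-|m|^2/2\big).$$

Let $P$ be the law of $(v,w)$ with $v\sim\gamma$ and $w=\rho v+\varepsilon b$. For $s\in\mathbb R$, let $Q$ be the law with $v\sim\mu$ and $w=\rho v+\varepsilon b-s\rho m$. Then
$$\mathrm{KL}(Q\|P)=H+\frac{s^2\rho^2|m|^2}{2\varepsilon^2},\qquad\mathrm{KL}(Q_w\|\gamma)=\mathrm{KL}(\nu_\rho\|\gamma)+\frac{(1-s)^2\rho^2|m|^2}2 .$$
Since $Q(v\in C)=1$, we have $-\log P_\rho\mathbf 1_C(w)\le\mathrm{KL}(Q_{v|w}\|P_{v|w})$. Jensen's inequality and the chain rule give
$$-\log\int(P_\rho\mathbf 1_C)^kd\gamma\le k\,\mathrm{KL}(Q\|P)+(1-k)\,\mathrm{KL}(Q_w\|\gamma).$$
After minimizing over $s$, the right-hand side is at most
$$kH+\frac{k(1-k)\rho^2}{1-(1-k)\rho^2}\,\frac{|m|^2}2+(1-k)\rho^4\Big(H-\frac{|m|^2}2\Big).\tag{9}$$

It remains to evaluate $H$ and $|m|$. As the grid is refined, $\gamma(C)\to f_1(t)$, and $\gamma(C)|m|$ tends to the norm of the projection of $\mathbf 1\{V>-1\text{ on }[0,t]\}$ onto the first Wiener chaos. Let $\varphi_u$ be the $N(0,u)$ density. By Itô's formula and the reflection principle, the kernel of this projection at time $u$ is
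$$\int_0^\infty\big(\varphi_u(x-1)-\varphi_u(x+1)\big)\,2\varphi_{t-u}(x)\,dx=2\varphi_t(1)\Big(2\Phi\big(\sqrt{1/u-1/t}\,\big)-1\Big).$$
As $t\to\infty$, we have $f_1(t)\sim2\varphi_t(1)\sim\sqrt{2/(\pi t)}$. Also $2\Phi(x)-1\sim x\sqrt{2/\pi}$ as $x\to0$. The limiting values therefore satisfy $H\sim\frac12\log t$ and $|m|^2\sim\frac2\pi\log t$. Substituting in (9) completes the proof. ∎

## Appendix B. Proof of Theorem 9

Following [5], we work in logarithmic time. The process $U_s=e^{-s/2}W_{e^s}$ is a stationary, reversible Ornstein–Uhlenbeck process with covariance $e^{-|s|/2}$. So is the analogous process built from $B$. For an interval $I$, put
$$Z_I\triangleq\mathbb P(V_{e^s}>0\text{ for all }s\in I\mid W).$$
This depends only on the restriction of $U$ to $I$, and $\mathbb EZ_{[0,L]}^k=\langle A_L\rangle_k$.

For $G>0$, put $r=e^{-G/2}$ and $q=(1-r)/(1+r)$. The first lemma is a case of the checkerboard estimate of Guerra, Rosen and Simon [16].

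**Lemma 11.** *Let $F_1,\dots,F_m\in[0,1]$ be functionals of $U$ on successive intervals separated by gaps of length at least $G$. Then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j)^q$.*

*Proof.* Let the intervals be $[a_j,b_j]$. Put $h_j=\mathbb E(\prod_{i\ge j}F_i|U_{a_j})$ and $g_j=\mathbb E(h_{j+1}|U_{b_j})$, with $h_{m+1}=1$. Since the correlation across a gap is at most $r$, Nelson's hypercontractive inequality [17] gives $\|g_j\|_{1+1/r}\le\|h_{j+1}\|_{1+r}$. By the Markov property, $h_j=\mathbb E(F_jg_j|U_{a_j})$. Hölder's inequality now yields
$$\|h_j\|_{1+r}\le\|F_j\|_{1/q}\,\|g_j\|_{1+1/r}\le(\mathbb EF_j)^q\,\|h_{j+1}\|_{1+r}.$$
The claim follows by induction. ∎

Continuity is a direct consequence. By dominated convergence, $\langle A_L\rangle_k$ is continuous in $\varepsilon$, so $\xi_\varepsilon(k)$ is upper semicontinuous by Lemma 5. Now apply Lemma 11 to intervals of length $L$ with gaps $G$, first for $B$ given $W$ and then for $W$. This gives
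$$\xi_\varepsilon(k)\ge\frac{-q\log\langle A_L\rangle_{qk}}{L+G}.$$
The right-hand side is continuous in $\varepsilon$. Letting $L\to\infty$, we obtain $\liminf_{\varepsilon'\to\varepsilon}\xi_{\varepsilon'}(k)\ge q\,\xi_\varepsilon(qk)$. Letting $G\to\infty$ proves lower semicontinuity.

The expansion requires bounds that are exact at $\varepsilon=0$. Define an operator $\mathcal K_{L,k}$ on $L^2(\mathbb R,\varphi(x)dx)$ by
$$(g,\mathcal K_{L,k}h)\triangleq\mathbb E\big[g(U_0)\,Z_{[0,L]}^k\,h(U_L)\big].$$
It is bounded, and it is self-adjoint by reversibility.

**Lemma 12.** *For $L\ge G>0$ and $\delta\in(0,1)$,*
$$\frac{-\log\|\mathcal K_{L,(1-\delta)qk}\|-\log\|\mathcal K_{G,\delta qk}\|}{L+G}\le\xi_\varepsilon(k)\le\frac{-\log\|\mathcal K_{L,k}\|}L .$$

*Proof.* Let $g$ be bounded with $\|g\|_2=1$, and let $m$ be even. The spectral theorem with Jensen's inequality, followed by the Markov property and (4), gives
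$$\|\mathcal K_{L,k}g\|_2^m\le(g,\mathcal K_{L,k}^mg)\le\|g\|_\infty^2\,\langle A_{mL}\rangle_k .$$
Hence $\|\mathcal K_{L,k}g\|_2\le e^{-L\xi_\varepsilon(k)}$. Bounded functions are dense, so the upper bound follows.

For the lower bound, cut $[0,m(L+G)]$ into intervals $I_1,J_1,\dots,I_m,J_m$ of alternating lengths $L$ and $G$. By Lemma 11 for $B$, the variable $Z_{[0,m(L+G)]}$ is at most $\prod_jZ_{I_j}^q$, and also at most $\prod_jZ_{J_j}^q$. Taking a weighted geometric mean,
$$\langle A_{m(L+G)}\rangle_k\le\mathbb E\prod_jZ_{I_j}^{(1-\delta)qk}Z_{J_j}^{\delta qk}=\big(1,(\mathcal K_{L,(1-\delta)qk}\,\mathcal K_{G,\delta qk})^m1\big).$$
Bound the last expression by operator norms and let $m\to\infty$. ∎

**Lemma 13.** *For fixed $L>0$ and $k\in(0,1)$, as $\varepsilon\to0$,*
$$-\log\|\mathcal K_{L,k}\|=L\Big(\frac12-\frac{c(k)}{\sqrt{2\pi}}\,\varepsilon\Big)+o(\varepsilon).$$

*Proof.* Write $t=e^L$, $Z=Z_{[0,L]}$ and $\mathcal K=\mathcal K_{L,k}$. Let $y=\min_{[1,t]}W$, attained at the almost surely unique time $\tau$.

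Let $\mathcal K_0$ be the operator with $Z^k$ replaced by $\mathbf 1_{\{y>0\}}$. It is the Ornstein–Uhlenbeck semigroup on $(0,\infty)$ killed at zero. By reflection, its nonzero eigenvalues are $e^{-L/2},e^{-3L/2},\dots$. The largest is simple, with unit eigenfunction $\psi(u)=\sqrt2\,u^+$.

We first show that $\|\mathcal K-\mathcal K_0\|=O(\varepsilon)$. Put $\Delta(x)=\mathbb P(\max_{[1,t]}|B|\ge|x|)^k$, which has Gaussian tails. Considering the two signs of $y$ separately gives
$$|Z^k-\mathbf 1_{\{y>0\}}|\le\Delta(\rho y/\varepsilon).\tag{10}$$
Given $W_1$ and $W_t$, put $z=|W_t-W_1|$. The variable $\min\{W_1,W_t\}-y$ has conditional density
$$\frac{2(z+2u)}{t-1}\,e^{-2u(u+z)/(t-1)},\qquad u>0,$$
which is at most $C_L(1+z)$. So the conditional mean of (10) is $O(\varepsilon)(1+z)$. Since $z$ is independent of $U_0=W_1$, the Cauchy–Schwarz inequality gives the claimed norm bound.

By first-order perturbation of a simple isolated eigenvalue,
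$$\|\mathcal K\|=(\psi,\mathcal K\psi)+O(\varepsilon^2)=e^{-L/2}\Big(1+2\,\mathbb E\big[W_1^+W_t^+(Z^k-\mathbf 1_{\{y>0\}})\big]\Big)+O(\varepsilon^2).\tag{11}$$

Write $W_s=y+\zeta_s$ on $[1,t]$. The path $\zeta$ is nonnegative, vanishes only at $\tau$, and is independent of $W_1$. Given $\zeta$, the variable $y$ therefore has density $\varphi(y+\zeta_1)$. Substitute $y=\varepsilon x/\rho$ in the expectation in (11). For fixed $\zeta$ and $x$,
$$Z=\mathbb P\Big(x+\min_{s\in[1,t]}\big(B_s+\rho\zeta_s/\varepsilon\big)>0\Big)\longrightarrow\Phi(x/\sqrt\tau),$$
because the minimum tends to $B_\tau$. Moreover,
$$\int_{\mathbb R}\big(\Phi(x/\sqrt\tau)^k-\mathbf 1_{\{x>0\}}\big)dx=c(k)\sqrt\tau .$$
By (10), for $\varepsilon\le\rho$ the integrand is dominated by $\Delta(x)(|x|+\zeta_1)(|x|+\zeta_t)$. The expectation in (11) thus equals
$$\varepsilon\,c(k)\,\mathbb E\big[\sqrt\tau\,\zeta_1\zeta_t\,\varphi(\zeta_1)\big]+o(\varepsilon).$$

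The triple $(\tau,\zeta_1,\zeta_t)$ has density [18, Section 2.8]
$$\frac{ab}{\pi\big((s-1)(t-s)\big)^{3/2}}\exp\Big(-\frac{a^2}{2(s-1)}-\frac{b^2}{2(t-s)}\Big)$$
at $(s,a,b)\in(1,t)\times(0,\infty)^2$. Integrating over $a$ and $b$,
$$\mathbb E\big[\sqrt\tau\,\zeta_1\zeta_t\,\varphi(\zeta_1)\big]=\frac1\pi\sqrt{\frac\pi2}\int_1^t\frac{\sqrt s}{2s^{3/2}}\,ds=\frac L{2\sqrt{2\pi}} .$$
Inserting this in (11) proves the lemma. ∎

By Lemmas 12 and 13, every limit point of $\sqrt{2\pi}\,\big(1/2-\xi_\varepsilon(k)\big)/\varepsilon$ as $\varepsilon\to0$ lies between $c(k)$ and
$$\frac{L\,c((1-\delta)qk)+G\,c(\delta qk)}{L+G}.$$
Let $L\to\infty$, then $G\to\infty$, then $\delta\to0$. The last expression tends to $c(k)$, which proves Theorem 9. ∎
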